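# Adaptive Horizon Policy Search: From an Imperfect Oracle to the Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how many episodes policy search needs when it has a cost-to-go oracle with error $\epsilon$. Cutting the planning horizon at a fixed length leaves a bias that no amount of data removes. We show that cutting each rollout at a data-dependent time removes the bias and keeps the savings. Consider a KL-regularized problem with temperature $\beta$, horizon $H$, $A$ actions and arbitrary stochastic dynamics, and a policy class $\Pi$ that contains the optimal policy. A $\delta$-optimal policy can be learned from $e^{2\epsilon/\beta}\cdot\mathrm{poly}(A,H,1/\beta,1/\delta)\cdot\log|\Pi|$ episodes, and the factor $e^{2\epsilon/\beta}$ is necessary. No resets, coverage condition or completeness condition are used. Without regularization, an action gap $\Delta$ gives a similar law, with the factor $(AH)^{\lceil 2\epsilon/\Delta\rceil}$. Both results come from one measure of the number of near-optimal paths, for which we also prove a lower bound on every instance with a consistent oracle.

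## 1 Introduction

Reinforcement Learning (RL) with a general policy class can require a number of episodes exponential in the horizon, even when the class contains the optimal policy. Imitation Learning (IL) avoids this cost by consulting an expert. With an oracle for the optimal cost-to-go $V^*$, AggreVaTe (Ross & Bagnell, 2014) reduces policy search to one-step problems and needs only polynomially many episodes.

Real oracles are imperfect, because they come from sub-optimal experts or are fitted to data. Sun, Bagnell & Boots (2018) proposed that an oracle's accuracy determines where a problem lies between IL and RL. Their method, THOR, plans $k$ steps ahead and uses the oracle as a terminal cost. They showed that solving this truncated problem exactly loses $O(\gamma^k\epsilon/(1-\gamma^k))$ under discount $\gamma$, which corresponds to $O(\epsilon H/k)$ over a horizon $H$. This bound does not say what the truncated problem costs to solve. Moreover, to push the loss below $\epsilon$ it requires essentially the full horizon. It therefore leaves open whether an oracle of constant error makes the *optimal* policy easier to learn.

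In this work we show that it does, and we determine by how much. The learner follows each candidate policy for as long as its data can evaluate that policy. It then hands over to an optimistic version of the oracle. Bad policies are rejected after short rollouts, while good ones are eventually evaluated on true costs. The oracle's error then affects the number of episodes but places no limit on the final accuracy.

### 1.1 Related Work and Our Contribution

Potential-based shaping is due to Ng et al. (1999). Cheng et al. (2021) developed THOR's tradeoff using a reduced discount factor, and Li et al. (2026) study the bias left by imperfect process rewards. Golowich & Moitra (2022) and Gupta et al. (2022) obtain savings without bias from approximate values. Their results are tabular and scale with a number of states.

The closest result for large state spaces is that of Rohatgi et al. (2025), who build on Sinclair & Jerrum (1989). They sample from the KL-regularized optimum using an imperfect value function. Their method is computationally efficient and needs no policy class, but it relies on deterministic transitions and on undoing actions. We use a policy class and need neither property.

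Existing guarantees for online KL-regularized RL use trajectory-level coverability (Xie et al., 2024) or Bellman completeness (Zhao et al., 2025). Policy search without such structure is hard in general (Jia et al., 2023; Krishnamurthy et al., 2025). A minimax characterization in terms of the class alone appears in arXiv:2612.24588.

We borrow several tools:

- exponential weights (Auer et al., 2002) and trajectory reuse (Kearns et al., 1999);
- cutting off-policy traces (Munos et al., 2016);
- optimistic and logarithmic smoothing of importance weights (Neu, 2015; Sakhi et al., 2024);
- policy covers and their counting argument (Agarwal et al., 2020; Xie et al., 2023).

Counting near-optimal paths is classical in heuristic search and optimistic planning (Dinh et al., 2007; Buşoniu & Munos, 2012). Our instance-wise lower bound adapts the argument of Dechter & Pearl (1985) for A\*.

Our main contribution is, to our knowledge, the first polynomial sample bound for learning an optimal policy in general stochastic environments from a realizable policy class and an oracle of constant error. It holds under regularization or an action gap, and its dependence on the error is tight. We also give upper and lower bounds for individual instances, and we treat oracles that are accurate only on average or only up to unknown offsets.

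## 2 Preliminaries

We consider an episodic process $\mathcal M$ with a countable state space, $A\ge2$ actions and at most $H$ steps. A history $x_h=(s_1,a_1,\dots,s_h)$ is a *node* if an action is still to be taken, and a *leaf* otherwise. The history $x_1$ is always a node. The law of $s_{h+1}$ is unknown and may depend on all of $(x_h,a_h)$, so MDPs are a special case. The observed cost $c_h\ge0$ is a function of $x_{h+1}$; random costs can be recorded in the state. The learner can only run episodes from the start.

A policy maps nodes to distributions over actions. Given a known $\beta\ge0$ and a known reference policy $\pi_{\rm ref}$ of full support, a policy $\pi$ pays

$$c_h^\pi=c_h+\beta\,\mathrm{KL}\big(\pi(\cdot|x_h)\,\|\,\pi_{\rm ref}(\cdot|x_h)\big).$$

Ordinary RL is the case $\beta=0$. Let $J(\pi)=\mathbb E_\pi\sum_hc^\pi_h$. Let $\pi^*$, $V^*$ and $J^*$ be an optimal policy, its cost-to-go and its cost. The *disadvantage* of $\pi$ at a node $x$ is

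$$g^\pi(x)=\mathbb E_\pi[c_h^\pi+V^*(x_{h+1})\mid x_h=x]-V^*(x)\ge0 .$$

For $\beta>0$, the Gibbs form of $\pi^*$ gives the standard identity $g^\pi(x)=\beta\,\mathrm{KL}(\pi(\cdot|x)\|\pi^*(\cdot|x))$.

The learner has a finite class $\Pi$, whose best cost is $J_\Pi$. It returns a mixture $q$ over $\Pi$, which draws one policy per episode and has cost $J(q)=\mathbb E_{\pi\sim q}J(\pi)$. We call $q$ *$\delta$-optimal* if $J(q)\le J_\Pi+\delta$.

The probability that $\pi$ reaches a history $x$ factors as $\lambda(x)w_\pi(x)$. Here $\lambda(x)$ is the unknown product of state probabilities, and $w_\pi(x_h)=\prod_{i<h}\pi(a_i|x_i)$ is known. We write $w_\pi(x,a)=w_\pi(x)\pi(a|x)$, ignore histories with $\lambda(x)=0$, and set $0/0=0$.

### 2.1 Cost Shaping

Let $U\ge0$ be a function on nodes, extended by zero to leaves. We assume a known $B$ such that

$$\sum_{i<h}c_i^\pi+U(x_h)\le B\quad\text{for every history }x_h\text{ and every }\pi\in\Pi. \tag{1}$$

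A *stopping rule* $\tau$ decides from the current history whether to stop, and stops at a leaf at the latest. The truncated cost is

$$J_\tau(\pi)=\mathbb E_\pi\Big[\sum_{h<\tau}c_h^\pi+U(x_\tau)\Big].$$

Up to a constant, this is the total cost before $\tau$ after shaping with the potential $U$. Put $u=V^*-U$ and $G_\tau(\pi)=\mathbb E_\pi\sum_{h<\tau}g^\pi(x_h)$. Telescoping gives

$$J_\tau(\pi)=J^*+G_\tau(\pi)-\mathbb E_\pi u(x_\tau). \tag{2}$$

We call $U$ *admissible* if $U\le V^*$, in which case $J_\tau(\pi)\le J(\pi)$. We call it *consistent* if $U(x)\le\mathbb E_\pi[c_h^\pi+U(x_{h+1})\mid x_h=x]$ for all nodes and all policies. Consistency implies admissibility.

### 2.2 Imitation Learning

An oracle $\hat V$ is *$\epsilon$-accurate* if $|\hat V-V^*|\le\epsilon$ at every node, for a known $\epsilon$. In statements about $\hat V$, we take $B\ge\beta$ such that every episode has total cost at most $B/2$ under every policy in $\Pi$. Thus $B=O(H)$ for bounded step costs and bounded $\beta$. The function $U=(\hat V-\epsilon)_+$ is then admissible, satisfies (1), and has $u\le2\epsilon$.

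The *$k$-step planner* minimizes the cost of the next $k$ steps plus $\hat V$ at the history reached, with $\hat V=0$ on leaves. AggreVaTe aims at $k=1$ and THOR at a fixed $k>1$.

## 3 Effect of the Cost-to-go Oracle on Sample Complexity

We first observe that no fixed horizon short of $H$ reaches the optimum, even with unlimited data.

**Proposition 3.1.** *For all $1\le k<H$, $\epsilon>0$ and $\beta\ge0$, there is a deterministic two-action MDP with an $\epsilon$-accurate oracle on which the $k$-step planner loses at least*

$$\Big\lfloor\frac{H-1}{k}\Big\rfloor\,\epsilon\tanh\frac{\epsilon}{2\beta}.$$

*This holds whether it replans at every step or every $k$ steps. For $\beta=0$ the last factor is $1$, and the MDP has action gap $\epsilon$.*

All proofs are in the appendices.

### 3.1 Reaching the Optimal Policy

Our main theorem shows that this loss comes from fixing the horizon. Throughout, $0<\delta\le B$, the failure probability is $\alpha\le1/4$, and $\tilde O$ hides logarithmic factors.

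**Theorem 3.2.** *Let $\beta>0$, let $\pi^*\in\Pi$, and let $\hat V$ be $\epsilon$-accurate.*

*(a) There is a learner that, with probability $1-\alpha$, returns a $\delta$-optimal mixture after*

$$\tilde O\Big(e^{2\epsilon/\beta}\cdot AH^2\Big(\frac B\beta\Big)^4\Big(\frac B\delta\Big)^2\ln\frac{|\Pi|}\alpha\Big)\ \text{ episodes.}$$

*(b) If $2\epsilon/\beta\le(H-1)\ln2$ and $\delta\le\beta/8$, every learner that succeeds with probability $1/2$ needs at least $\frac14e^{2\epsilon/\beta}-4$ episodes on some such problem with $A=2$, $|\Pi|\le2^H$ and $B=O(\beta H)$.*

So the worst-case cost is polynomial in $H$ precisely when $\epsilon=O(\beta\log H)$, provided the other ratios are polynomial.

Without regularization, an action gap plays the role of the temperature. Define

$$\Lambda_k=\sum_{j\le k}\binom{H-1}{j}(A-1)^j\le(AH)^k .$$

**Theorem 3.3.** *Let $\beta=0$, let $\Pi$ consist of deterministic policies and contain $\pi^*$, and let $\hat V$ be $\epsilon$-accurate. Suppose that at every node $x$, each action other than $\pi^*(x)$ has disadvantage at least $\Delta>0$. Put $k=\lceil2\epsilon/\Delta\rceil$.*

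*(a) The bound of Theorem 3.2(a) holds with $\Lambda_k$ in place of $e^{2\epsilon/\beta}$ and $B/\Delta$ in place of $B/\beta$.*

*(b) If $H,k\ge2$ and $\delta\le\Delta/2$, every learner that succeeds with probability $1/2$ needs at least $\Lambda_k/(2A^2H^2)-2$ episodes on some such problem with $|\Pi|\le A^H$.*

### 3.2 The Complexity of a Single Instance

Both upper bounds follow from a result that needs no regularization, gap or realizability.

Let $\nu\ge0$ be a function on nodes, with *size* $|\nu|=\sum_x\lambda(x)\nu(x)$. A node $x$ is *inside* for $\pi$ if $w_\pi(x)\le\nu(x)$, and *outside* otherwise. Given $\pi$ and $\tau$, let $p_{\rm in}$ and $p_{\rm out}$ be the probabilities under $\pi$ that $\tau$ stops at an inside node and at an outside node. Leaves count as neither.

**Definition 3.4.** The function $\nu$ is a *$(\theta,\xi)$-envelope* for $U$ if, for all $\pi\in\Pi$ and all stopping rules $\tau$,

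$$J_\tau(\pi)+Bp_{\rm in}\ \ge\ J_\Pi+\theta p_{\rm out}-\xi. \tag{3}$$

Let $N(\theta,\xi)$ be the infimum of the sizes of such envelopes.

In words, a policy that leaves the envelope already looks worse than the best policy, even if we trust $U$ about its future. With deterministic dynamics and policies, the indicator of the nodes where the cost so far plus $U$ is below $J_\Pi+\theta$ is a $(\theta,0)$-envelope for $\beta=0$. This is the set that governs A\* search. The constant function $1$ is always an envelope, so $N\le A^H$.

**Theorem 3.5.** *Let $U$ be admissible and $0<\theta\le B$. There is a learner, which does not know $N$, that with probability $1-\alpha$ halts and returns a $\delta$-optimal mixture after*

$$\tilde O\Big(\Big(1+N\Big(\theta,\frac{\theta\delta}{16B}\Big)\Big)\cdot AH\Big(\frac B\theta\Big)^4\Big(\frac B\delta\Big)^2\ln\frac{|\Pi|}\alpha\Big)\ \text{ episodes.}$$

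The linear dependence on $N$ is needed on each instance. Call a learner *$\delta$-sound* for $(\Pi,U)$ if it returns a $\delta$-optimal mixture with probability at least $3/4$ in every environment where $U$ is consistent and (1) holds.

**Theorem 3.6.** *Fix any $\mathcal M$, any $\Pi$ and any consistent $U$. When run on $\mathcal M$, every $\delta$-sound learner uses at least*

$$\frac{N(0,2\delta)}{4H}-\frac B\delta$$

*episodes with probability at least $1/2$.*

The two theorems evaluate $N$ at different arguments. To compare them, add $\theta$ to the last cost of every episode and to $B$. This only makes $U$ more optimistic by $\theta$. By (3), $N(0,\xi)$ for the new problem equals $N(\theta,\xi)$ for the old one. Our learner is therefore within a polynomial factor of every sound learner that has this slightly weaker oracle and is asked for accuracy $\theta\delta/(32B)$.

Soundness here includes history-dependent environments. A learner that is promised a small Markov state space can do better.

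### 3.3 Weaker Oracles

An oracle fitted to demonstrations may be accurate only on average. The cost-to-go of an expert who loses a little at every step may differ from $V^*$ by order $H$, mostly through an offset that depends on time. We can handle each case.

**Theorem 3.7.** *Let $\beta>0$ and $\pi^*\in\Pi$. Write $\mathrm{poly}$ for a polynomial in $A$, $H$, $B/\beta$, $B/\delta$ and $\ln(|\Pi|/\alpha)$. A $\delta$-optimal mixture can be found with probability $1-\alpha$ from*

*(a) $\Gamma^2\cdot\mathrm{poly}$ episodes, if $\mathbb E_{\pi^*}\sum_he^{|\hat V(x_h)-V^*(x_h)|/\beta}\le H\Gamma$ for a known $\Gamma\ge1$, where the sum is over visited nodes;*

*(b) $e^{O(b/\beta)}\cdot\mathrm{poly}$ episodes, if all episodes have length $H$, $|\hat V|\le B$, and $\hat V(x_h)-V^*(x_h)\in[o_h,o_h+b]$ for a known $b$ and unknown numbers $o_1,\dots,o_H$.*

## 4 Algorithms

Theorem 3.5 is attained by running the following procedure with a doubling threshold $M$.

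> **Algorithm 1: Adaptive Horizon Policy Search**
>
> **Input:** $\Pi$, $U$, threshold $M\ge1$, step size $\eta$, number of episodes $T$. Set $W_1(\pi)=1$ for all $\pi\in\Pi$.
>
> For $t=1,\dots,T$:
>
> 1. Let $q_t\propto W_t$ and $\mu_t(x,a)=\mathbb E_{\pi\sim q_t}w_\pi(x,a)$. Draw a policy from $q_t$ and run it for one episode.
> 2. For each $\pi\in\Pi$, set $r_0=1$ and compute along this episode
> $$r_h=\frac{w_\pi(x_h,a_h)}{\mu_t(x_h,a_h)},\qquad R^\pi(x_h)=\sum_a\pi(a|x_h)\frac{w_\pi(x_h,a)}{\mu_t(x_h,a)}.$$
> Let $\sigma$ stop at the first node with $R^\pi>M$, or at the leaf if there is none.
> 3. Set
> $$\hat\ell_t(\pi)=\sum_{h<\sigma}r_hc_h^\pi+r_{\sigma-1}U(x_\sigma),\qquad W_{t+1}(\pi)=\frac{W_t(\pi)}{1+\eta\hat\ell_t(\pi)}.$$
>
> **Output:** $\bar q=\frac1T\sum_tq_t$.

The algorithm never sees an envelope. In the analysis, a policy is cut either inside the envelope or outside it. For a policy drawn from $q_t$, the first event has probability at most $A|\nu|/M$, whatever $q_t$ is. The second event is paid for by (3), since the policy has already lost more than the oracle can hide.

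### 4.1 A Reduction to Truncated Policy Search

Algorithm 1 enumerates $\Pi$. At the price of more samples, enumeration can be replaced by calls to a routine that minimizes an empirical truncated cost. Data are collected as in AggreVaTe.

> **Algorithm 2**
>
> Pick any $\pi_0\in\Pi$. For $i=1,\dots,K$:
>
> 1. Let $n_i=\sum_{j<i}w_{\pi_j}$. For each $\pi$, let $\sigma_i$ stop at the first node with $w_\pi>n_i$, or at the leaf.
> 2. Repeat $m$ times. Draw $j\in\{0,\dots,i-1\}$ and $h\in\{1,\dots,H\}$ uniformly. Follow $\pi_j$ to $x_h$, take a uniform action $a$, and query $U(x_{h+1})$. Record the function
> $$Y(\pi)=iHA\,\frac{w_\pi(x_h,a)}{n_i(x_h)}\mathbf 1\{h<\sigma_i\}\Big(c_h^\pi+\mathbf 1\{\sigma_i=h+1\}U(x_{h+1})\Big),$$
> or $Y=0$ if the episode ends before step $h$.
> 3. Let $\pi_i$ minimize the sample mean of $Y$ over $\Pi$.
>
> **Output:** the uniform mixture of $\pi_1,\dots,\pi_K$.

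**Theorem 4.1.** *Let $U$ be admissible, $0<\theta\le B$ and $\omega=\theta\delta/(16B)$. Let $\nu$ be a $(\theta,4\omega)$-envelope. If $K\ge B|\nu|/\omega$ and $m\ge2(KHAB/\omega)^2\ln(2K|\Pi|/\alpha)$, then the output is $\delta$-optimal with probability $1-\alpha$. This remains true if each query returns only an unbiased estimate of $U$ in $[0,B]$.*

Algorithm 2 makes one query per episode, so the query can be answered by letting an expert finish the episode. Suppose the expert is $\epsilon$-optimal from every node and its costs, including any KL term, are observed. After we add $\epsilon$ to the learner's last cost, the expert's cost-to-go is admissible with $u\le\epsilon$.

### 4.2 Connection to IL and RL

Unaided policy search over $k$ steps costs about $A^k$ episodes in the worst case, so $\log_AN$ acts as an effective horizon. In the setting of Theorem 3.2 it is at most $2\epsilon/(\beta\ln A)+O(\log H)$, for every target accuracy $\delta$. At $\epsilon=0$ we recover the polynomial cost of IL. When $\epsilon$ is of order $\beta H$ we recover the exponential cost of RL. In between, the worst-case exponent grows linearly with the oracle's error.

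## 5 Conclusion

We have shown that an imperfect oracle can shorten the effective horizon of policy search without biasing the result, provided the truncation adapts to the data. The dependence on the oracle's error is tight under KL regularization and under an action gap.

Our guarantees concern samples. Algorithm 1 enumerates the class, Algorithm 2 assumes a global optimizer, and we have not optimized the polynomial factors. It remains open whether a gradient method with adaptive truncation has similar guarantees.

## A Proof of Proposition 3.1

Let the state record the actions taken. Action $0$ is free and action $1$ costs $\epsilon$, so $V^*$ depends only on the step. At a node, set $\hat V(x_h)=V^*(x_h)-\epsilon$ if $h>k$ and $a_{h-k}=1$. Otherwise set $\hat V(x_h)=V^*(x_h)+\epsilon$.

Consider a plan made at a step $h\le H-k$. Its objective separates over steps, and at step $h$ action $1$ appears cheaper by $\epsilon$. For $\beta=0$ the planner takes this action and loses $\epsilon$. For $\beta>0$ it takes the action with odds $e^{\epsilon/\beta}$, while $\pi^*$ uses odds $e^{-\epsilon/\beta}$. The disadvantage is then $\beta\,\mathrm{KL}=\epsilon\tanh(\epsilon/2\beta)$. Under either schedule, at least $\lfloor(H-1)/k\rfloor$ plans are made at steps $h\le H-k$. ∎

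## B Proof of Theorem 3.5

Write $\kappa=2B/\theta$ and $d^\pi=J(\pi)-J_\Pi\ge0$.

**Lemma B.1.** *Let $\nu$ be a $(\theta,\xi)$-envelope for an admissible $U$, and let $\pi\in\Pi$.*

*(i) For every $\tau$, we have $d^\pi+\xi\le\kappa\,(J_\tau(\pi)+Bp_{\rm in}-J_\Pi+\xi)$.*

*(ii) The probability that $\pi$ ever visits an outside node is at most $(d^\pi+\xi)/\theta$.*

*Proof.* Let $Z$ be the bracket in (i). By (3), $Z\ge\theta p_{\rm out}\ge0$. By (1), $J(\pi)\le J_\tau(\pi)+B(p_{\rm in}+p_{\rm out})$. Hence

$$d^\pi+\xi\le Z+Bp_{\rm out}\le(1+B/\theta)Z\le\kappa Z.$$

For (ii), apply (3) to the rule that stops at the first outside node. This rule has $p_{\rm in}=0$, and $J_\tau(\pi)\le J(\pi)$. ∎

The next lemma allows $U$ to be inadmissible, which we need in Appendix F.

**Lemma B.2.** *Let $U$ satisfy (1), and let $\nu$ be a $(\theta,\xi)$-envelope for $\min(U,V^*)$. Let $\bar\pi$ be a best policy in $\Pi$, and put $\zeta=\mathbb E_{\bar\pi}\sum_h(U-V^*)_+(x_h)$. Run Algorithm 1 with $\eta=1/(\kappa^2BHM)$, and define*

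$$\underline J=\frac1{\eta T}\ln\frac{\alpha}{\sum_\pi W_{T+1}(\pi)},\qquad \mathcal E=\xi+\frac{2BA|\nu|}M+\frac{\kappa^2BHM\ln(|\Pi|/\alpha^2)}T .$$

*Then, with probability at least $1-2\alpha$,*

$$J_\Pi+\frac{J(\bar q)-J_\Pi}{2\kappa}-\mathcal E\ \le\ \underline J\ \le\ J_\Pi+\zeta. \tag{4}$$

*Proof.* In Steps 1–3 we fix an episode $t$ and condition on the past.

*Step 1: moments.* The episode passes through $(x,a)$ with probability $\lambda(x)\mu_t(x,a)$. Since $q_t$ has full support, $r_h$ is the likelihood ratio of $\pi$ for the history $x_{h+1}$. Both $\mathbf 1\{h<\sigma\}c_h^\pi$ and $\mathbf 1\{\sigma=h+1\}U(x_{h+1})$ are functions of that history. Therefore $\mathbb E\hat\ell_t(\pi)=J_\sigma(\pi)$.

By (1), $\hat\ell_t(\pi)\le B$ if $\sigma=1$, and $\hat\ell_t(\pi)\le B\max_{1\le h<\sigma}r_h$ otherwise. Also,

$$\mathbb E[r_h^2\mathbf 1\{h<\sigma\}]=\mathbb E_\pi[R^\pi(x_h)\mathbf 1\{h<\sigma\}].$$

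We have $R^\pi(x_h)\le M$ for $h<\sigma$, and $\sigma=1$ implies $R^\pi(x_1)>M\ge1$. Summing over visited nodes gives

$$v^\pi:=\mathbb E\hat\ell_t(\pi)^2\le B^2\,\mathbb E_\pi\sum_h\min\{R^\pi(x_h),M\}. \tag{5}$$

*Step 2: inside nodes are covered on average.* Let $D^\pi=\mathbb E_\pi\sum_hR^\pi(x_h)\mathbf 1\{x_h\text{ inside}\}$. At an inside node, $w_\pi(x,a)\le\nu(x)$. Hence

$$D^\pi=\sum_{x\text{ inside}}\lambda(x)\sum_a\frac{w_\pi(x,a)^2}{\mu_t(x,a)}\le\sum_x\lambda(x)\nu(x)\sum_a\frac{w_\pi(x,a)}{\mu_t(x,a)} .$$

Averaging over $\pi\sim q_t$ gives

$$\mathbb E_{\pi\sim q_t}D^\pi\le A|\nu|. \tag{6}$$

*Step 3: sub-optimality pays for bias and variance.* If $\sigma$ stops at an inside node, then $R^\pi>M$ there. So $p_{\rm in}\le D^\pi/M$. Apply Lemma B.1(i) to $\min(U,V^*)$. Passing from this function to $U$ can only increase $J_\sigma$, so

$$J_\sigma(\pi)\ge J_\Pi-\xi-\frac{BD^\pi}M+\frac{d^\pi+\xi}\kappa .$$

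By (5) and Lemma B.1(ii), $v^\pi\le B^2\big(D^\pi+HM(d^\pi+\xi)/\theta\big)$. Our choice of $\eta$ then gives

$$\eta v^\pi\le\frac{BD^\pi}M+\frac{d^\pi+\xi}{2\kappa}.$$

Subtracting and using (6),

$$y_t:=\mathbb E_{\pi\sim q_t}[J_\sigma(\pi)-\eta v^\pi]\ \ge\ J_\Pi+\frac{J(q_t)-J_\Pi}{2\kappa}-\xi-\frac{2BA|\nu|}M. \tag{7}$$

*Step 4: the weights.* Let $S_t=\sum_\pi W_t(\pi)$. Since $1/(1+z)\le1-z+z^2$ for $z\ge0$, the conditional mean of $S_{t+1}/S_t$ is at most $1-\eta y_t\le e^{-\eta y_t}$. Hence $S_t\exp(\eta\sum_{i<t}y_i)$ is a nonnegative supermartingale started at $|\Pi|$. By Markov's inequality, with probability $1-\alpha$,

$$\underline J\ge\frac1T\sum_ty_t-\frac{\ln(|\Pi|/\alpha^2)}{\eta T}.$$

Together with (7), this is the left side of (4).

Finally, $J_\sigma(\bar\pi)\le J_\Pi+\zeta$ in every episode. Hence $1/W_{T+1}(\bar\pi)=\prod_t(1+\eta\hat\ell_t(\bar\pi))$ has mean at most $e^{\eta T(J_\Pi+\zeta)}$. Markov's inequality and $S_{T+1}\ge W_{T+1}(\bar\pi)$ give the right side of (4). ∎

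*Proof of the theorem.* In stage $i=1,2,\dots$, put $\alpha_i=\alpha/(3i(i+1))$. Run Algorithm 1 afresh with $\eta$ as in Lemma B.2 and

$$M=2^i,\qquad T=\big\lceil16\kappa^3BHM\ln(|\Pi|/\alpha_i^2)/\delta\big\rceil.$$

Compute $\underline J$ at level $\alpha_i$. Estimate $J(\bar q)$ by the mean $\hat J$ of $\lceil8(B/\delta)^2\ln(2/\alpha_i)\rceil$ new episodes. Return $\bar q$ if $\hat J-\underline J\le3\delta/4$.

Fix a $(\theta,\delta/(8\kappa))$-envelope with $|\nu|\le1+N(\theta,\delta/(8\kappa))$. Since $U$ is admissible, $\zeta=0$. By Lemma B.2, Hoeffding's inequality and a union bound, with probability $1-\alpha$ every stage satisfies both (4) and $|\hat J-J(\bar q)|\le\delta/4$. On this event, any returned mixture has $J(\bar q)\le\underline J+\delta\le J_\Pi+\delta$.

It remains to bound the last stage. The numbers $J(\bar q)-J_\Pi$ and $J_\Pi-\underline J$ are both nonnegative, so (4) gives

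$$J(\bar q)-\underline J\le2\kappa\mathcal E\le\frac\delta4+\frac{4\kappa BA|\nu|}M+\frac\delta8 .$$

The learner therefore halts once $M\ge32\kappa BA|\nu|/\delta$. Summing the lengths of the stages up to that one gives the stated bound. ∎

## C Proofs of Theorems 3.2 and 3.3

**Lemma C.1.** *Let $\beta>0$, let $y\ge0$ be a function on nodes, and put $\nu=w_{\pi^*}e^{1+y/\beta}$. For all $\pi\in\Pi$ and all $\tau$,*

$$G_\tau(\pi)\ge\mathbb E_\pi\big[y(x_\tau)\mathbf 1\{x_\tau\text{ is an outside node}\}\big].$$

*In particular, suppose $\pi^*\in\Pi$ and $U$ is admissible. Then $y=u+\beta$ gives a $(\beta,0)$-envelope of size $e^2\,\mathbb E_{\pi^*}\sum_he^{u(x_h)/\beta}$, where the sum is over visited nodes.*

*Proof.* Let $L=w_\pi(x_\tau)/w_{\pi^*}(x_\tau)$. The chain rule for KL divergence gives $G_\tau(\pi)=\beta\,\mathbb E_\pi\ln L$. Since $\mathbb E_\pi[1/L]\le1$,

$$G_\tau(\pi)\ge\beta\,\mathbb E_\pi[\ln L-1+1/L].$$

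The integrand is always nonnegative. At an outside node it is at least $\ln L-1\ge y(x_\tau)/\beta$. This proves the inequality.

With $y=u+\beta$, equation (2) and $u\le B$ give $J_\tau(\pi)-J^*\ge\beta p_{\rm out}-Bp_{\rm in}$, which is (3). The formula for the size is the definition of $|\nu|$. ∎

**Upper bounds.** Take $U=(\hat V-\epsilon)_+$, so that $0\le u\le2\epsilon$.

For Theorem 3.2(a), Lemma C.1 gives $N(\beta,0)\le e^2He^{2\epsilon/\beta}$. Apply Theorem 3.5 with $\theta=\beta$.

For Theorem 3.3(a), let $\nu(x)=1$ if the history $x$ contains at most $k$ sub-optimal actions, and $\nu(x)=0$ otherwise. On reaching an outside node, a deterministic policy has accumulated disadvantage at least $(k+1)\Delta\ge2\epsilon+\Delta$. By (2), $\nu$ is a $(\Delta,0)$-envelope.

To bound its size, label the actions at each node by $0,\dots,A-1$, giving the optimal action label $0$. Each sequence of labels defines a policy, so the nodes it reaches at a given step have total $\lambda$-mass at most one. Hence $|\nu|\le H\Lambda_k$. Apply Theorem 3.5 with $\theta=\Delta\le B$.

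**Lower bounds.** Both proofs use a deterministic tree $\mathcal M_0$ of depth $H$ whose last step carries an additional cost $2\epsilon$. For a word $z$ of fewer than $H$ actions, let $\mathcal M_z$ be the same tree, except that the episode ends immediately if it begins with $z$. In both constructions $0\le V^*\le2\epsilon$, so $\hat V\equiv\epsilon$ is $\epsilon$-accurate.

Let $\mathcal Z$ be a set of words of equal length, and let $\Pi$ consist of the optimal policies of the $\mathcal M_z$ for $z\in\mathcal Z$. Suppose every $\delta$-optimal output for $\mathcal M_z$ plays $z$ with probability at least $1/j$.

The runs of a learner on $\mathcal M_0$ and $\mathcal M_z$ agree until it plays $z$. In $n$ episodes on $\mathcal M_0$ it tries at most $n$ words. Its output gives probability at least $1/j$ to at most $j$ words. For uniform $z$, it therefore succeeds within $n$ episodes with probability at most $(n+j)/|\mathcal Z|$. Success with probability $1/2$ requires

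$$n\ge|\mathcal Z|/2-j. \tag{8}$$

For Theorem 3.2(b), take $A=2$, uniform $\pi_{\rm ref}$ and no other costs. Let $\mathcal Z=\{0,1\}^l$ with $l=\lfloor2\epsilon/(\beta\ln2)\rfloor$; the claim is trivial if $l=0$. In a deterministic tree, $\pi^*$ draws a path with probability proportional to its reference probability times $e^{-\text{cost}/\beta}$. So it plays $z$ with probability

$$\frac{2^{-l}}{2^{-l}+(1-2^{-l})e^{-2\epsilon/\beta}}\ge\frac12 .$$

By the chain rule and convexity, the path law of a $\delta$-optimal mixture has KL divergence at most $\delta/\beta\le1/8$ from that of $\pi^*$. By Pinsker's inequality, the mixture plays $z$ with probability at least $1/4$. Apply (8) with $j=4$ and $2^l\ge e^{2\epsilon/\beta}/2$. Total costs are at most $2\epsilon+\beta H\ln2=O(\beta H)$.

For Theorem 3.3(b), let action $0$ be free and let all other actions cost $\Delta$. Let $\mathcal Z$ be the set of words of length $H-1$ with at most $k-2$ nonzero entries. Off the path to $z$, the gap is $\Delta$. On that path, $V^*\le(k-2)\Delta<2\epsilon-\Delta$, while any deviation leads to cost at least $2\epsilon$. So the gap condition holds everywhere.

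A $\Delta/2$-optimal output must play $z$ with probability at least $1/2$. Apply (8) with $j=2$ and $|\mathcal Z|=\Lambda_{k-2}\ge\Lambda_k/(AH)^2$. ∎

## D Proof of Theorem 3.6

Suppose the event $E$ that the learner halts on $\mathcal M$ within $n$ episodes has probability above $1/2$. It suffices to show that $N(0,2\delta)\le4H(n+B/\delta)$.

Let $\pi_t$ be the random policy used in episode $t$, and let $\hat q$ be the output. Write $w_{\hat q}=\mathbb E_{\pi\sim\hat q}w_\pi$ and define

$$\nu(x)=4\,\mathbb E\Big[\sum_{t\le n}w_{\pi_t}(x)+\frac B\delta\mathbf 1_E\,w_{\hat q}(x)\Big],$$

omitting episodes that are not played. Then $|\nu|\le4H(n+B/\delta)$, and every initial node is inside. We claim that $\nu$ is a $(0,2\delta)$-envelope.

If it is not, some $\pi\in\Pi$ and $\tau$ satisfy $J_\tau(\pi)+Bp_{\rm in}<J_\Pi-2\delta$. Let $F$ be the set of outside nodes at which $\tau$ stops. An episode contains at most one of them, so

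$$\sum_{x\in F}\lambda(x)\nu(x)\le\sum_{x\in F}\lambda(x)w_\pi(x)\le1. \tag{9}$$

Construct $\mathcal M'$ from $\mathcal M$ as follows. A transition that would enter $x\in F$ ends the episode instead, with additional cost $U(x)$. The sum $c_h+U(x_{h+1})$ is unchanged on every remaining transition. Hence $U$ is still consistent and (1) still holds.

Write $J'$ for costs in $\mathcal M'$, and $P_q(F)$ for the probability that $q$ enters $F$ in $\mathcal M$. For the policy $\pi$ and for every mixture $q$ over $\Pi$,

$$J'(\pi)\le J_\tau(\pi)+Bp_{\rm in}<J_\Pi-2\delta,\qquad J'(q)\ge J_\Pi-B\,P_q(F).$$

So a mixture that is $\delta$-optimal in $\mathcal M'$ must have $P_q(F)>\delta/B$.

By (9), a union bound and Markov's inequality, the run on $\mathcal M$ satisfies

$$\Pr(\text{one of the first }n\text{ episodes enters }F)+\Pr\big(E\text{ and }P_{\hat q}(F)>\delta/B\big)\le\tfrac14 .$$

With probability above $1/4$, the learner therefore halts without entering $F$ and returns a mixture that is not $\delta$-optimal in $\mathcal M'$. The two environments agree until $F$ is entered, so this event has the same probability in $\mathcal M'$. This contradicts soundness. ∎

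## E Proof of Theorem 4.1

In round $i$, a pair $(x,a)$ is sampled with probability $\lambda(x)n_i(x)/(iHA)$. The rule $\sigma_i$ never stops at an initial node, and $w_\pi\le n_i$ at all nodes before it stops. Hence $Y(\pi)$ has mean $J_{\sigma_i}(\pi)$ and lies in $[0,2KHAB]$, also with noisy queries.

By Hoeffding's inequality, with probability $1-\alpha$ all sample means in all rounds are accurate to within $\omega$. Comparing $\pi_i$ with a best policy in $\Pi$ and using admissibility gives $J_{\sigma_i}(\pi_i)\le J_\Pi+2\omega$.

Let $p^i_{\rm in}$ be the probability that $\pi_i$ is stopped by $\sigma_i$ at an inside node. A node $x$ contributes $\lambda(x)w_{\pi_i}(x)$ to it only if $n_i(x)<w_{\pi_i}(x)\le\nu(x)$. If $i$ is the last round in which $x$ contributes, its contributions over all rounds total at most

$$\lambda(x)\big(n_i(x)+w_{\pi_i}(x)\big)\le2\lambda(x)\nu(x).$$

Thus, for any sequence of policies and any $\nu\ge0$,

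$$\sum_{i\le K}p^i_{\rm in}\le2|\nu|. \tag{10}$$

By Lemma B.1(i), the output has excess cost at most

$$\kappa\big(2\omega+2B|\nu|/K+4\omega\big)\le8\kappa\omega=\delta.\qquad∎$$

## F Proof of Theorem 3.7

Throughout, $\theta=\beta$ and $\kappa=2B/\beta$.

**Part (a).** Define $\psi$ by $e^{\psi/\beta}=8BH\Gamma/\delta$, and let $U$ be $\hat V-\psi$ clipped to $[0,B/2]$. Put $f=|\hat V-V^*|$. Then

$$(U-V^*)_+\le(f-\psi)_+\le\beta e^{(f-\psi)/\beta},\qquad V^*-\min(U,V^*)\le\psi+f .$$

The first bound gives $\zeta\le\beta H\Gamma e^{-\psi/\beta}=\delta/(4\kappa)$. The second bound and Lemma C.1 give a $(\beta,0)$-envelope for $\min(U,V^*)$ of size at most $N_0=8e^2H^2\Gamma^2B/\delta$.

Run Algorithm 1 with

$$M=16\kappa BAN_0/\delta,\qquad T=\big\lceil8\kappa^3BHM\ln(4|\Pi|/\alpha^2)/\delta\big\rceil .$$

Lemma B.2 at level $\alpha/2$ gives $\mathcal E\le\delta/(4\kappa)$, and hence $J(\bar q)-J^*\le2\kappa(\mathcal E+\zeta)\le\delta$.

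**Part (b).** Since $\hat V-V^*\in[-2B,B]$, we may assume $b\le3B$ and $|o_h|\le2B$. We estimate the offsets one step at a time, in such a way that errors do not accumulate.

Given numbers $\psi_h$, let $z_h=J^*+o_h-\psi_h$. For a rule $\tau\le H$, define

$$\Phi_\tau(\pi)=\mathbb E_\pi\Big[\sum_{h<\tau}c_h^\pi+\hat V(x_\tau)-\psi_\tau\Big].$$

Telescoping as in (2) gives

$$0\le\Phi_\tau(\pi)-G_\tau(\pi)-\mathbb E_\pi z_\tau\le b. \tag{11}$$

For $k=1,\dots,H$ in turn, we will find $\psi_k$ with

$$-2b-4\beta\le z_k\le-b-\beta. \tag{12}$$

*A sign test.* Assume (12) for the steps before $k$, and fix a trial value of $\psi_k$. Put $b'=2b+5\beta$ and $\nu=w_{\pi^*}e^{1+b'/\beta}$, so that $|\nu|=He^{6+2b/\beta}$.

Run Algorithm 2 for $K=\lceil8|\nu|b'/\beta\rceil$ rounds on the process cut at step $k$, with objective $\Phi_{\min(\sigma_i,k)}$. The samples are now signed but have magnitude $O(KHAB)$. So $K^2\cdot\mathrm{poly}$ of them per round make every estimate accurate to within $\beta/4$. For $k=1$ we use a plain sample mean. Let $\phi$ be the average of the $K$ empirical minima.

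- If $z_k\le-b-\beta$, then (11) gives $\Phi_\tau(\pi^*)\le-\beta$ for every $\tau\le k$. Hence $\phi<0$.
- If $z_k\ge\beta$, then $\mathbb E_\pi z_\tau\ge\beta-b'\Pr_\pi(\tau<k)$. Lemma C.1 gives $G_\tau(\pi)\ge b'p_{\rm out}$. By (11), the objective of $\pi_i$ is therefore at least $\beta-b'p^i_{\rm in}$. By (10), $\phi\ge\beta-\beta/4-\beta/4>0$.

*Finding the offset.* Try $\psi_k=-3B,-3B+\beta,\dots$ until $\phi\le0$. The first trial has $z_k\ge\beta$, and the scan ends within $O(B/\beta)$ trials. At the final trial $z_k<\beta$. The preceding trial had $\phi>0$, so the final trial also has $z_k>-b-2\beta$. Increasing $\psi_k$ by $b+2\beta$ gives (12).

*The final search.* One of the $O(B/\beta)$ multiples $v$ of $\beta$ in $[0,B+\beta]$ lies in $[J^*,J^*+\beta]$. For this $v$, (12) gives

$$-2b-4\beta\le\hat V(x_h)-\psi_h+v-V^*(x_h)\le0 .$$

Clipping $\hat V-\psi_h+v$ to $[0,B/2]$ then yields an admissible $U$. By Lemma C.1 it has a $(\beta,0)$-envelope of size at most $He^{6+2b/\beta}$.

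For every candidate $v$, run Algorithm 2 with the budget that Theorem 4.1 prescribes for this size and accuracy $\delta/2$. Evaluate each output to within $\delta/4$ on new episodes, and return the best. The result is $\delta$-optimal.

There are $O(HB/\beta)$ runs in total, each using $e^{O(b/\beta)}\cdot\mathrm{poly}$ episodes. A union bound over the runs completes the proof. ∎
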